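\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\bs}{\mathbf s}

\begin{document}

\title[Arbitrary tensor powers of random quantum channels]{Optimal channel-independent inputs for arbitrary \\ tensor powers of random quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider random quantum channels given by Haar isometries, with fixed output dimension and with input and environment dimensions growing proportionally. Fukuda and Nechita showed that, for a fixed number of uses of a real channel, Bell pairs asymptotically minimize the output entropy among inputs chosen independently of the channel. We prove that this holds uniformly in the number of uses, with a vanishing error per use. The number of uses may therefore be sent to infinity before the dimension. For a complex channel, no channel-independent input lowers the asymptotic entropy rate, and for a complex channel paired with its conjugate, Bell pairs are again optimal. This determines the large-dimension limit of the classical capacity in all three models when the sender does not know the channel. Inputs that depend arbitrarily on the channel are not covered.
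\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The classical capacity of a quantum channel $\Phi$ is the regularized Holevo quantity $\lim_r\chi(\Phi^{\otimes r})/r$ \cite{Hol98,SW97}. The limit cannot be dropped, since Hastings \cite{Has09} showed that entangled inputs can lower the output entropy of a product of random channels. There is a mismatch between the question and the tools used to study it. Information theory lets the number $r$ of uses grow for a fixed channel, while random matrix theory lets the dimension $n$ grow for fixed $r$.

In the second regime, Fukuda and Nechita \cite{FN18} described the outputs of a Haar orthogonal channel for all inputs chosen independently of the channel. The outputs approach an explicit polytope, and products of Bell pairs give the least entropy. Related results for complex channels are in \cite{CN10,CFN12,FN14}. The paper \cite{FN18} ends with a conjecture about the first regime: when $r\to\infty$ before $n\to\infty$, entanglement should be useless for unitary channels, and only pairwise entanglement should be useful for orthogonal ones.

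Some bounds are known for all $r$ and all inputs. They are due to Montanaro \cite{Mon13}, to Fukuda and Nechita \cite{FN15}, and recently to Guo, Yao and Zhou \cite{GYZ26}. These bounds go through R\'enyi entropies of order $p>1$, and do not identify the von Neumann rate. It is also shown in \cite{GYZ26} that Hastings' two-letter conjecture fails for general conjugate pairs. So the optimality of Bell pairs has to come from the random model.

In this paper we pass to the first regime, keeping the class of inputs of \cite{FN18}. Three features of the setting should be stressed.

First, the number of uses is unrestricted. It may be far larger than $n^2$, so that the receiver can learn the channel completely, and the input may contain arbitrary error-correcting structure.

Second, we treat real channels, complex channels and conjugate pairs together. The three answers differ only in which pairs of uses can carry a Bell state.

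Third, the input is independent of the channel. This is a real restriction, and we do not prove the conjecture of \cite{FN18} for unrestricted inputs. It is the natural assumption for a sender who does not know the channel, and in that setting we obtain the capacity.

Our main results (Theorem \ref{thm:main} and Corollaries \ref{cor:entropy}, \ref{cor:capacity}) can be summarized as follows.

\begin{theorem*}
Fix $k\ge2$ and $t\in(0,1]$. Let $\Phi_n$ be the channel with output $\C^k$, environment $\C^n$ and input dimension $\lfloor tkn\rfloor$ given by a Haar isometry. Let $\eta=t\omega+(1-t)I/k^2$, where $\omega$ is the Bell state. With the infimum taken over inputs that do not depend on the channel,
\[
\lim_{n\to\infty}\ \lim_{r\to\infty}\ \frac1r\inf_\rho\ \E\, S\big(\Phi_n^{\otimes r}(\rho)\big)=
\begin{cases}\frac12S(\eta)&\text{for real isometries,}\\ \log k&\text{for complex isometries.}\end{cases}
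\]
For $\Phi_n\otimes\bar\Phi_n$ the limit is $S(\eta)$. When the sender does not know the channel, the classical capacities of these three models tend to $\log k-\frac12S(\eta)$, to $0$, and to $2\log k-S(\eta)$.
\end{theorem*}

The proof uses no moment expansion. Averaging over the channel produces a state invariant under $O^{\otimes r}$ for all orthogonal $O$. We split each site into many qubits and use invariance under a few elementary gates. It shows that an entropy deficit can only be caused by Bell pairs, and that these can be located by measuring a small fraction of the sites. We then remove the pairs and compare with the extremal rate.

Several ingredients come from classical probability and coding theory. Conditioning until fresh samples are nearly independent is the pinning method \cite{Mon08,RT12}. The step using addition modulo $2$ is Ar{\i}kan's polarization \cite{Ari09}. Sharp thresholds for the recovery of a bit were used in \cite{KKM17}, and for intersecting families in \cite{DF09}.

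The paper is organized as follows. Section \ref{sec:qit} recalls facts from quantum information theory, and Section \ref{sec:cube} contains two lemmas on the discrete cube. Section \ref{sec:inv} is the technical core and concerns invariant states. We describe the output states in Section \ref{sec:out}, and deduce the entropy and capacity formulas in Section \ref{sec:opt}. Section \ref{sec:disc} discusses what remains open.

\section{Basics from quantum information theory}\label{sec:qit}

Logarithms are in base $2$. We write $S$ for von Neumann entropy, $H$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. If $h$ is the binary entropy, put $\bar h(v)=h(\min(v,1/2))$; this function is concave and nondecreasing. A \emph{$\lambda$-random subset} of a set contains each element independently with probability $\lambda$. The tensor factors of an $r$-fold product are called \emph{sites} and are indexed by $[r]=\{1,\dots,r\}$.

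We compare outputs in the quantum Wasserstein norm of \cite{DMTL21}. For a traceless self-adjoint $X$ on $(\C^k)^{\otimes r}$,
\[
\|X\|_{W}=\tfrac12\min\Big\{\sum_j\|X_j\|_1:\ X=\sum_jX_j,\ X_j=X_j^*,\ \Tr_jX_j=0\Big\}.
\]
We need four of its properties. The first three are from \cite{DMTL21} and the last is from \cite{DT23}.
\begin{enumerate}
\item[(W1)] If $\Tr_JX=0$ for a set of sites $J$, then $\|X\|_W\le|J|\,\|X\|_1$.
\item[(W2)] For a partition of the sites into blocks, $\|\sigma-\sigma'\|_W$ is at least the sum of the distances between the block marginals. Equality holds if both states are products over the blocks.
\item[(W3)] $\|\sigma-I/k^r\|_W^2\le\frac{\ln2}{2}\,r\,(r\log k-S(\sigma))$.
\item[(W4)] $|S(\sigma)-S(\sigma')|\le r\,g(\|\sigma-\sigma'\|_W/r)$, where $g(v)=\bar h(v)+2v\log k$.
\end{enumerate}
By the definition, replacing one site of a state by $I/k$ moves it by at most $1$. For diagonal states, (W3) is Marton's inequality \cite{Mar86}: it bounds the expected Hamming distance in an optimal coupling with the uniform distribution.

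For $F=\C^q$, let $\omega^F$ be the projection onto $q^{-1/2}\sum_ie_i\otimes e_i$. When it acts on a pair of sites $e=\{i,j\}$ we write $\omega_e^F$. We omit $F$ if it is the whole space of a site. Note that $\omega^{F\otimes F'}=\omega^F\otimes\omega^{F'}$.

\begin{lemma}\label{lem:bell}
Let $F=\C^q$ with $q\ge2$.
\begin{enumerate}
\item[(a)] If distinct pairs $e,e'$ share a site, then $\|\omega^F_e\omega^F_{e'}\|=1/q$. A sum of $\ell$ projections whose pairwise products have norm at most $\epsilon$ has norm at most $1+\ell\epsilon$.
\item[(b)] An operator commuting with all $O\otimes O$, $O\in\mathcal O(q)$, is a combination of $\omega^F$ and the projections onto the traceless symmetric and the antisymmetric tensors. These two projections have rank at least $q(q-1)/2$.
\item[(c)] Let $F=\C^2\otimes\C^{q/2}$, and let $\sigma$ be a state as in \textup{(b)}. If measuring the two qubits in the standard basis gives different results with probability less than $1/10$, then $\Tr\sigma\omega^F\ge0.7$.
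\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (a) is a direct computation. For the second, the sum $\sum P_i$ has the same norm as the block matrix $(P_iP_j)$. Part (b) is the standard decomposition of $F\otimes F$. For (c), the projection onto different results is orthogonal to $\omega^F$, and has trace $q^2/4$ on each of the two other subspaces. This is at least a third of the dimension of either. Hence $(1-\Tr\sigma\omega^F)/3<1/10$.
\end{proof}

\section{Two lemmas on the discrete cube}\label{sec:cube}

In Sections \ref{sec:cube} and \ref{sec:inv}, $C$ denotes absolute constants. Let $G$ be an increasing function from the subsets of a finite set to $[0,1]$. Let $\E_\lambda$ be the expectation over a $\lambda$-random subset $T$, and put
\[
\partial_iG(T)=G(T\cup\{i\})-G(T\setminus\{i\}),\qquad \mathrm{Inf}_\lambda(G)=\max_i\E_\lambda\,\partial_iG .
\]

\begin{lemma}\label{lem:threshold}
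If $G(T)+G(T^c)\le1$ for all $T$, then for $0<\tau\le1/2$,
\[
\E_{1/4}\,G\le\frac{C}{\log(1/\tau)}+8\int_{1/4}^{1/2}\Big(\frac{\mathrm{Inf}_\lambda(G)}{\tau}+\E_\lambda[G(1-G)]\Big)d\lambda .
\]
\end{lemma}

\begin{proof}
For $\lambda\in[1/4,1/2]$, Talagrand's inequality \cite[Theorem 1.5]{Tal94} gives
\[
\operatorname{Var}_\lambda G\le C\sum_i\frac{\|\partial_iG\|_2^2}{1+\log(\|\partial_iG\|_2/\|\partial_iG\|_1)} .
\]
We have $\|\partial_iG\|_2^2\le\|\partial_iG\|_1$. If $\|\partial_iG\|_1\le\tau$, then either $\|\partial_iG\|_2^2\le\sqrt\tau\,\|\partial_iG\|_1$, or the ratio inside the logarithm is at least $\tau^{-1/4}$. Put $f(\lambda)=\E_\lambda G$, so that $f'(\lambda)=\sum_i\|\partial_iG\|_1$. Using $\operatorname{Var}_\lambda G\le1$ when $\mathrm{Inf}_\lambda(G)>\tau$, we get in all cases
\[
\operatorname{Var}_\lambda G\le\frac{Cf'(\lambda)}{\log(1/\tau)}+\frac{\mathrm{Inf}_\lambda(G)}\tau .
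\]
The hypothesis gives $f(1/2)\le1/2$. Hence
\[
\tfrac12f(1/4)\le f(\lambda)(1-f(\lambda))=\operatorname{Var}_\lambda G+\E_\lambda[G(1-G)].
\]
Now integrate over $\lambda$.
\end{proof}

The next lemma shows that a random vector is nearly uniform if two things hold: a quarter of its coordinates is nearly uniform, and it splits into nearly independent parts along a fresh copy of itself. Put $\varphi(v)=56\,(v+\sqrt v+\bar h(\sqrt v))$, a concave nondecreasing function.

\begin{lemma}\label{lem:cut}
Let $x,z\in\{0,1\}^r$ be random vectors with the same law. Let $Z=\{i:z_i=1\}$, and let $Q$ be a $\frac14$-random subset of a fixed set $U\subseteq[r]$. Suppose that
\[
I(x;z)\le Jr,\qquad I(x_Z;x_{Z^c}\mid z)\le Jr,\qquad \E_Q\big(|Q|-H(x_Q)\big)\le\beta r .
\]
Then $H(x)\ge|U|-r\varphi(J+\beta)$.
\end{lemma}

\begin{proof}
First fix disjoint sets $Q,R\subseteq U$. The inequality $I(A;B\mid A'B')\le I(AA';BB')$ gives
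\begin{equation}\label{eq:cut0}
I(x_{Q\cap Z};x_{Q\setminus Z}\mid x_R,z)\le Jr .
\end{equation}
Let $\nu^2=J+(|Q|-H(x_Q))/r$. Then $|Q|-H(z_Q\mid x)\le\nu^2r$. Apply Marton's inequality conditionally on $x$. It gives a uniform vector $u\in\{0,1\}^Q$, independent of $x$, which differs from $z_Q$ in at most $\nu r$ places on average. Consequently
\[
H(u\mid z)\le r\bar h(\nu),\qquad I(x;z\mid u)\le I(x;z,u)\le Jr+r\bar h(\nu).
\]
Let $Q_0,Q_1$ be the level sets of $u$. Moving one bit across a conditional mutual information changes it by at most $1$. Therefore
\begin{align*}
I(x_{Q_1};x_{Q_0}\mid x_R,u)&\le I(x_{Q_1};x_{Q_0}\mid x_R,u,z)+I(x;z\mid u)\\
&\le I(x_{Q\cap Z};x_{Q\setminus Z}\mid x_R,u,z)+\nu r+I(x;z\mid u)\\
&\le r\big(2J+\nu+2\bar h(\nu)\big).
\end{align*}
In the last line we removed $u$ from the conditioning at a cost $H(u\mid z)$, and used \eqref{eq:cut0}.

Now put each element of $U$, independently, in $Q$ with probability $1/4$ and in $R$ with probability $s/8$, where $s\in\{0,\dots,6\}$. Let $H_s$ be the mean entropy of $x$ restricted to an $\frac s8$-random subset of $U$. Averaging and using concavity, we find
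\[
2H_{s+1}-H_s-H_{s+2}\le\mathcal E:=r\Big(2J+\sqrt{J+\beta}+2\bar h\big(\sqrt{J+\beta}\big)\Big).
\]
The deficit $|Q|-H(x_Q)$ increases with $Q$, so $H_1-H_0\ge|U|/8-\beta r$. Summing the eight increments gives $H(x)\ge H_8\ge|U|-8\beta r-28\,\mathcal E$.
\end{proof}

\section{Invariant states over the orthogonal group}\label{sec:inv}

A state $\psi$ on $(\C^N)^{\otimes r}$ is \emph{invariant} if it commutes with $O^{\otimes r}$ for every $O\in\mathcal O(N)$. Its marginal on any set of sites is again invariant. In this section
\[
\C^N=\C^k\otimes(\C^2)^{\otimes m}\otimes\C^{n_0},\qquad n_0\ge10,
\]
and $m$ is large enough for all the qubits that we mention to exist. We denote by $B$ the system formed by the $r$ factors $\C^k$.

Measuring the qubits in the standard basis gives random vectors $x^0,\dots,x^{m-1}\in\{0,1\}^r$, which we call \emph{registers}. Their joint law does not change when one permutation of $\{0,1\}^m$ is applied at every site. In particular the registers are exchangeable. Put
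\[
W_a=(x^1,\dots,x^a),\qquad \delta_a=H(x^0\mid W_a).
\]
The sequence $\delta_a$ is nonincreasing, and $a\delta_a\le H(W_a)$.

Two distinct sites $i,j$ are \emph{linked at level $a$} if $\Prob(x_i^0\ne x_j^0\mid W_a)<1/10$. Given $W_a$, the state on the unmeasured factor $F$ of $\C^N$ is invariant under $\mathcal O(\dim F)$. By Lemma \ref{lem:bell}(c), a linked pair $e$ has conditional expectation $\langle\omega_e^F\rangle\ge0.7$. By Lemma \ref{lem:bell}(a), two linked pairs cannot share a site. So the linked pairs form a partial pairing $M_a$ of $[r]$, which is a function of $W_a$.

The first proposition says that links account for the entropy missing from a register, at most levels.

\begin{proposition}\label{prop:core}
There is a universal function $\gamma$, with $\gamma(L)\to0$ as $L\to\infty$, such that for every invariant state, every $a_0\ge0$ and every $L\ge16$,
\[
\frac1L\sum_{a=a_0}^{a_0+L-1}\big(r-\delta_a-2\,\E|M_a|\big)\le\gamma(L)\,r .
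\]
\end{proposition}

\begin{proof}
At level $a$ write $x=x^0$, $y=x^{a+1}$, $z=x^{a+2}$, and let $U$ be the set of sites that are not linked. In Steps 1--4 we fix a site $j$ and put $\xi=(-1)^{x_j}$. For $T\subseteq[r]\setminus\{j\}$, define
\[
\mu_a(T)=\E[\xi\mid x_T,W_a],\qquad G_a(T)=\E[\mu_a(T)^2\mid W_a].
\]
Given $W_a$, the function $G_a$ is increasing with values in $[0,1]$. It measures how well $x_T$ predicts $x_j$.

\emph{Step 1: further conditioning changes little.} For fixed $T$, the sequence $\mu_a$ is a martingale and $G_a$ is a nonnegative submartingale. Let
\[
e_a(T)=\E[G_{a+2}-G_a]+\E[G_{a+2}^2-G_a^2].
\]
Then $\sum_ae_a(T)\le4$. Moreover $e_a(T)$ bounds each of $\|\mu_{a+1}-\mu_a\|_2^2$, $\|G_{a+1}-G_a\|_2^2$ and $\|G_{a+2}-G_a\|_2^2$.

\emph{Step 2: $G_a$ is nearly Boolean.} Fix $T$ and write $e=e_a(T)$. Put $\xi'=(-1)^{y_j}$ and $\mu'=\E[\xi'\mid y_T,W_a]$, and let $\mathcal F$ be the $\sigma$-algebra generated by $x_T,y_T,W_a$. The pair $(x\oplus y,W_a)$ has the law of $(x,W_a)$. Hence
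\[
\|\mu_a\|_2\le\|\E[\xi\xi'\mid\mathcal F]\|_2=\|\E[\mu_{a+1}\xi'\mid\mathcal F]\|_2\le\|\mu_a\,\E[\xi'\mid\mathcal F]\|_2+\sqrt e .
\]
Exchanging $x$ and $y$ in Step 1 gives $\|\E[\xi'\mid\mathcal F]-\mu'\|_2\le\sqrt e$. Thus $\|\mu_a\|_2\le\|\mu_a\mu'\|_2+2\sqrt e$, and so $\E[\mu_a^2(1-\mu'^2)]\le4\sqrt e$.

In this expectation we replace $\mu_a^2$ by $\mu_{a+1}^2$, at a cost $2\sqrt e$. Since $\mu'$ is a function of $W_{a+1}$, we may then replace $\mu_{a+1}^2$ by $G_{a+1}$. Finally we replace $G_{a+1}$ by $G_a$, at a cost $\sqrt e$. As $\E[\mu'^2\mid W_a]=G_a$, the result is
\begin{equation}\label{eq:boolean}
\E\big[G_a(T)(1-G_a(T))\big]\le7\sqrt{e_a(T)} .
\end{equation}

\emph{Step 3: no single site helps to predict an unlinked site.} Let $T^z=\{i\in T:z_i=z_j\}$, which is a function of $W_{a+2}$. For $c\in\{0,1\}$, let $x^{(c)}_i=x_i$ if $z_i=c$, and $x_i^{(c)}=y_i$ otherwise. This is a controlled swap, so $(x^{(c)},z,W_a)$ has the law of $(x,z,W_a)$. On the event $z_j=c$ we have $x_j^{(c)}=x_j$, and $x_T^{(c)}$ is determined by $x_{T^z}$ and $W_{a+2}$. Therefore
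\[
\E\big[1_{z_j=c}\,G_{a+2}(T^z)\big]\ge\E\Big[1_{z_j=c}\,\E\big[(-1)^{x_j^{(c)}}\mid x_T^{(c)},z,W_a\big]^2\Big]
=\E\big[1_{z_j=c}\,\E[\xi\mid x_T,z,W_a]^2\big].
\]
Summing over $c$ gives $\E\,G_{a+2}(T^z)\ge\E\,G_a(T)$. Hence
\begin{equation}\label{eq:local}
\E\big[G_{a+2}(T)-G_{a+2}(T^z)\big]\le e_a(T).
\end{equation}

Now let $T$ be $\lambda$-random and independent of the registers, with $\lambda\in[1/4,1/2]$. Put $\bar e=\E_\lambda e_a(T)$. Choose a site $i$, as a function of $W_a$, that attains $\mathrm{Inf}_\lambda(G_a)$. On the event $z_i\ne z_j$ we have $T^z\subseteq T\setminus\{i\}$. Given the registers, the law of $T\setminus\{i\}$ is at most twice the law of $T$. So \eqref{eq:local} and Step 1 give
\[
\E\big[1_{z_i\ne z_j}\big(G_a(T)-G_a(T\setminus\{i\})\big)\big]\le\bar e+3\sqrt{\bar e}.
\]
If $j\in U$, then $\Prob(z_i\ne z_j\mid W_a)\ge1/10$. Also $\E_\lambda[G_a(T)-G_a(T\setminus\{i\})]=\lambda\,\mathrm{Inf}_\lambda(G_a)$. We conclude that
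\begin{equation}\label{eq:influence}
\E\big[1_{j\in U}\,\mathrm{Inf}_\lambda(G_a)\big]\le C\sqrt{\bar e}.
\end{equation}

\emph{Step 4: the uncertainty principle.} Given $W_a$, the state of the $r$ qubits with index $0$ is invariant under the Hadamard gate applied at every site. Let $T^c$ be the complement of $T$ in $[r]\setminus\{j\}$. Measure the Pauli operator $\sigma_z$ on these qubits in $T$, and $\sigma_x$ on those in $T^c$. Given the results, the qubit at $j$ satisfies $\langle\sigma_z\rangle^2+\langle\sigma_x\rangle^2\le1$. By Jensen's inequality and the invariance, the means of the two terms are at least $G_a(T)$ and $G_a(T^c)$. So $G_a(T)+G_a(T^c)\le1$.

Apply Lemma \ref{lem:threshold} with $\tau=L^{-1/4}$, and insert \eqref{eq:boolean} and \eqref{eq:influence}. The average of $\bar e$ over the $L$ levels is at most $4/L$. This gives, for every $j$,
\begin{equation}\label{eq:quarter}
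\frac1L\sum_a\E\big[1_{j\in U}\,\E_{1/4}G_a\big]\le\frac C{\log L}.
\end{equation}

\emph{Step 5: from a quarter of the sites to all sites.} Condition on a value $w$ of $W_a$, which fixes $U$. Let $Q$ be a $\frac14$-random subset of $U$, and set
\[
\beta(w)=\tfrac1r\,\E_Q\big(|Q|-H(x_Q\mid w)\big),\qquad J(w)=\tfrac1rI(x;y,z\mid w).
\]
We have $H(x_Q\mid w)\ge\sum_{j\in Q}H(x_j\mid x_{Q\setminus\{j\}},w)$ and $1-h(\frac{1+\mu}2)\le\mu^2$. By monotonicity of $G_a$ and \eqref{eq:quarter}, the average of $\E\beta$ over the levels is at most $C/\log L$. Since $r\,\E J=\delta_a-\delta_{a+2}$, the average of $\E J$ is at most $2/L$.

Let $Z=\{i:z_i=1\}$, and obtain $x',y'$ from $x,y$ by swapping their entries in $Z$. Given $w$, the triple $(x',y',z)$ has the law of $(x,y,z)$. Thus
\[
I(x_{Z^c};x_Z\mid z,w)\le I(x';y'\mid z,w)=I(x;y\mid z,w)\le J(w)\,r .
\]
Also $I(x;z\mid w)\le J(w)r$. Lemma \ref{lem:cut} now gives
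\[
H(x\mid w)\ge r-2|M_a|-r\varphi\big(J(w)+\beta(w)\big).
\]
Averaging over $w$ and $a$ proves the proposition with $\gamma(L)=\varphi(C/\log L)$.
\end{proof}

Next we relate the entropy of $B$ to that of the registers.

\begin{lemma}\label{lem:twirl}
For every $k$ and $\epsilon>0$ there are $a_0$ and $\epsilon_1>0$ with the following property. If $\psi$ is invariant and $S(\psi_B)\le r(\log k-\epsilon)$, then $\delta_a\le(1-\epsilon_1)r$ for all $a\ge a_0$.
\end{lemma}

\begin{proof}
Let $\mathcal G\subset\mathcal O(k)$ be the group of signed permutation matrices. Averaging over $\mathcal G$ sends every state to $I/k$. Let $a_0=s\ell$, with $2^s\ge|\mathcal G|$, and suppose that $\delta_{a_0}>(1-\epsilon_1)r$. Then $H(W_{a_0}\mid B)\ge(1-\epsilon_1)a_0r-r\log k$. Split the $a_0$ registers into $\ell$ groups of $s$. By subadditivity and symmetry, $c=W_s$ satisfies
\[
H(c\mid B)\ge sr-\Big(s\epsilon_1+\frac{\log k}\ell\Big)r .
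\]
Choose a map $\theta:\{0,1\}^s\to\mathcal G$ whose fibres differ in size by at most one. There is a distribution $u$ on $\{0,1\}^s$ with uniform image in $\mathcal G$ and with $u\ge1/(2^s+|\mathcal G|)$ pointwise. Hence
\[
\tfrac1rD\big(\psi_{cB}\,\big\|\,u^{\otimes r}\otimes\psi_B\big)\le\log\big(1+2^{-s}|\mathcal G|\big)+\frac{\log k}\ell+s\epsilon_1 .
\]
At each site $j$, apply $\theta(c_j)$ to the factor $\C^k$, and then discard $c$. The controlled gate belongs to $\mathcal O(N)$, so the first state becomes $\psi_B$. The second becomes $I/k^r$. By data processing, $\epsilon$ is at most the right-hand side. This is false if $s$ and $\ell$ are large and then $\epsilon_1$ is small.
\end{proof}

The main result of this section locates Bell pairs by measuring few sites. It is essential that the constant $c$ does not depend on the fraction $\lambda$ of measured sites.

\begin{proposition}\label{prop:find}
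For every $k$ and $\epsilon>0$ there is $c>0$ such that, for every $\lambda\in(0,1/2]$, there are $m$ and $\Lambda$ for which the following holds when $n_0$ is large enough, uniformly in $r$.

Let $\psi$ be invariant, with $S(\psi_B)\le r(\log k-\epsilon)$. Measure the $m$ qubits at each site of a $\lambda$-random set $R$. Then one can choose, as a function of $R$ and the outcome, a graph $\Gamma$ on $[r]\setminus R$ of maximum degree at most $\Lambda$ such that
\[
\E\sum_{e\in\Gamma}\langle\omega_e\rangle\ge cr .
\]
Here $\langle\cdot\rangle$ is the expectation in the state conditioned on the outcome.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:twirl} and Proposition \ref{prop:core}, there is a level $a$, bounded in terms of $k$ and $\epsilon$, with $\E|M_a|\ge c_1r$, where $c_1=\epsilon_1/4$.

\emph{Step 1: links visible inside a small sample.} Let $T$ be a $\lambda$-random set. Denote by $\delta^T_b$ and $M^T_b$ the quantities attached to the invariant state $\psi_T$; they involve only the sites of $T$. Given $W_a$, the two bits of $x^0$ on a pair in $M_a$ have entropy at most $1+h(1/10)<3/2$. Hence, for fixed $T$,
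\[
b\,\delta_b^T\le H(x_T^{a+1},\dots,x_T^{a+b})\le ar+b\Big(|T|-\tfrac12\E\,\#\{e\in M_a:e\subseteq T\}\Big).
\]
For $b\ge10a/(c_1\lambda^2)$ this gives $\E(|T|-\delta_b^T)\ge\frac25c_1\lambda^2r$. Apply Proposition \ref{prop:core} to $\psi_T$, on a range of $L$ such levels with $\gamma(L)\le c_1\lambda^2/5$, and average over $T$. We find a level $b$, bounded in terms of $k,\epsilon,\lambda$, such that
\begin{equation}\label{eq:inside}
\E|M_b^T|\ge c_2\lambda^2r,\qquad c_2=c_1/10 .
\end{equation}

\emph{Step 2: predicting links outside the sample.} Write $w_j=(x_j^1,\dots,x_j^b)$, and let $F$ be the factor of $\C^N$ complementary to these $b$ qubits. For a pair $e$ disjoint from $R$, let $A_e$ be the event $e\in M_b^{R\cup e}$. It depends only on $w_{R\cup e}$. Put $q_e=\Prob(A_e\mid w_R)$. Comparing the probabilities of $R$ and of $T=R\cup e$, we get from \eqref{eq:inside}
\begin{equation}\label{eq:outside}
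\E\sum_eq_e=\frac{(1-\lambda)^2}{\lambda^2}\,\E|M_b^T|\ge\frac{c_2r}4 .
\end{equation}

Fix $R$ and $i\notin R$, and let $Y_i$ be the number of $j$ for which $A_{ij}$ occurs. By Lemma \ref{lem:bell}(a), $\sum_j1_{A_{ij}}\omega^F_{ij}\le1+Y_i/10$. On $A_{ij}$, the expectation of $\omega_{ij}^F$ given $w_{R\cup\{i,j\}}$ is at least $0.7$. Taking expectations given $w_{R\cup\{i\}}$, we obtain
\begin{equation}\label{eq:mono}
\E[Y_i\mid w_{R\cup\{i\}}]\le2 .
\end{equation}
In particular $\sum_jq_{ij}\le2$. So for any $\tau>0$, the graph $\Gamma=\{e:q_e\ge\tau^2\}$ has degree at most $\Lambda=2/\tau^2$.

We show that the pairs outside $\Gamma$ contribute little to \eqref{eq:outside}. Their contribution is the expected number of $e\notin\Gamma$ for which $A_e$ occurs. If $A_{ij}$ occurs, then
\[
q_{ij}\ge\Prob(w_i\mid w_R)\,\Prob(w_j\mid w_{R\cup\{i\}}),
\]
where the factors are the probabilities of the observed values. For $\{i,j\}\notin\Gamma$, one of the factors is less than $\tau$.

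A variable with $2^b$ values takes a value of conditional probability below $\tau$ with probability at most $2^b\tau$. By \eqref{eq:mono}, the first factor therefore accounts for at most $2\cdot2^b\tau r$ pairs on average. For the second factor, pass again to $T=R\cup\{i,j\}$. Each $j\in T$ has at most one partner in $M_b^T$, so this factor accounts for at most $\lambda^{-2}2^b\tau r$ pairs. Choose $\tau$ so that the total is at most $c_2r/8$. Since $\langle\omega_e^F\rangle\ge0.7\,q_e$, we get
\begin{equation}\label{eq:F-bell}
\E\sum_{e\in\Gamma}\langle\omega_e^F\rangle\ge c_3r,\qquad c_3=c_2/12 .
\end{equation}

\emph{Step 3: Bell pairs on the whole site.} Take $\ell=\lceil2/c_3\rceil$ disjoint blocks of $b$ qubits, with complementary factors $F_1,\dots,F_\ell$. The outcomes of block $p$ on $R$ define a graph $\Gamma_p$ as in Step 2. By symmetry, each $\Gamma_p$ satisfies \eqref{eq:F-bell} with $F=F_p$.

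Let $P_{e,p}=\omega_e^{F_p}-\omega_e$. These are projections, and $P_{e,p}P_{e,p'}=0$ for $p\ne p'$. Each is dominated by the Bell projection of $e$ on the factor $\C^{n_0}$. Hence $\|P_{e,p}P_{e',p'}\|\le1/n_0$ when $e\ne e'$ share a site. If $n_0\ge\ell\Lambda$, Lemma \ref{lem:bell}(a) shows that the $P_{e,p}$ with $e\in\Gamma_p$ containing a given site sum to at most $2$. So $\sum_p\sum_{e\in\Gamma_p}P_{e,p}\le r$.

For some $p$ we thus have $\E\sum_{e\in\Gamma_p}\langle P_{e,p}\rangle\le r/\ell\le c_3r/2$. The graph $\Gamma_p$ has the required property, with $c=c_3/2$.
\end{proof}

\section{Output states for tensor powers of random channels}\label{sec:out}

Fix $k\ge2$, $t\in(0,1]$ and $\mathbb F\in\{\mathbb R,\C\}$. We let $n\to\infty$, with $N=kn$, $d\le N$ and $d/N\to t$. Let $V:\mathbb F^d\to\mathbb F^k\otimes\mathbb F^n$ be a Haar distributed isometry, and put $V^+=V$ and $V^-=\bar V$. For a sign pattern $\bs\in\{+,-\}^r$, define channels on complex matrices by
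\[
\Phi^\pm(X)=\Tr_{\C^n}\big[V^\pm X(V^\pm)^*\big],\qquad\Phi^\bs=\Phi^{s_1}\otimes\dots\otimes\Phi^{s_r}.
\]
The same $V$ is used at all sites. Input states $\rho$ are always deterministic, and may depend on $n$, $r$ and $\bs$.

A pair $\{i,j\}$ is \emph{admissible} if $\mathbb F=\mathbb R$ or $s_i\ne s_j$. Let $\eta=t\omega+(1-t)I/k^2$, and define
\[
K_\bs=\operatorname{conv}\Big\{\bigotimes_{e\in M}\eta_e\otimes\bigotimes_{j\text{ unpaired}}I_j/k\ :\ M\text{ a partial pairing with admissible pairs}\Big\}.
\]
For $\mathbb F=\mathbb R$ this is the polytope of \cite[Theorem 6.1]{FN18}. With distances measured in $\|\cdot\|_W$, put
\[
\mathcal D(\rho)=\E\dist\big(\Phi^\bs(\rho),K_\bs\big),\qquad\Delta_n=\sup_{r,\bs,\rho}\frac{\mathcal D(\rho)}r\le1 .
\]
The function $\mathcal D$ is convex. Our goal is to prove that $\Delta_n\to0$. We begin with three estimates on one or two uses. The first is the Bell state phenomenon of \cite{CN10,FN18}.

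\begin{lemma}\label{lem:two}
\leavevmode
\begin{enumerate}
\item[(a)] $\E\|(\Phi^+\otimes\Phi^-)(\omega)-\eta\|_1\to0$.
\item[(b)] For a pair $e$, let $\mathcal P_e(\rho)=\omega_e\rho\,\omega_e+(1-\omega_e)\rho(1-\omega_e)$. If $d\ge2$, then
\[
\E\|\Phi^\bs(\rho)-\Phi^\bs(\mathcal P_e\rho)\|_W\le8k^4/d .
\]
\item[(c)] Replacing $n$ by $n'\ge n$, with $d$ unchanged, changes $\Delta_n$ by at most $\sqrt{2(1-n/n')}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P=VV^*$, and let $X,Y$ be self-adjoint $k\times k$ matrices. The expectation of $X\otimes\bar Y$ in the output is $d^{-1}\Tr[P(X\otimes I)P(Y\otimes I)]$. By asymptotic freeness \cite{CS06}, it converges in probability to $t\tr(XY)+(1-t)\tr X\tr Y$, where $\tr$ is the normalized trace. This is the expectation of $X\otimes\bar Y$ in $\eta$.

(b) By convexity we may assume $\rho=\phi\phi^*$. Write $\omega_e=\Omega\Omega^*$ and $\phi=\Omega\otimes\phi_0+\phi_1$, with $\omega_e\phi_1=0$. Then $\rho-\mathcal P_e\rho$ is the sum of $(\Omega\otimes\phi_0)\phi_1^*$ and its adjoint.

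Apply the two channels on $e$ to $(\Omega\otimes\phi_0)\phi_1^*$, and expand the result in the $k^4$ matrix units of their output. Each block has trace norm at most $\|(v^*\otimes I)\phi_1\|$. Here $v=(1-\omega_e)A\Omega$, and $A$ is the image of a matrix unit under the adjoint channel, so $\|v\|\le1$. The law of $V$ is invariant under right multiplication by $\mathcal O(d)$. Hence $\E\,vv^*$ commutes with all $O\otimes O$. By Lemma \ref{lem:bell}(b), its norm is at most $2/(d(d-1))\le4/d^2$.

The expected trace norm of the whole difference is thus at most $4k^4/d$. The other channels do not increase it. The partial trace over $e$ vanishes, so (W1) applies.

(c) We replace the channels one at a time, as in \cite{LS09}. For two isometries $V,V'$ and a purification $\phi$ of $\rho$, this gives
\begin{equation}\label{eq:telescope}
\|\Phi_V^\bs(\rho)-\Phi_{V'}^\bs(\rho)\|_W\le\sum_j\big\|(V^{s_j}-V'^{\,s_j})_j\,\phi\big\|\le r\|V-V'\| .
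\end{equation}
Let $V'$ be Haar distributed with environment $\mathbb F^{n'}$, and let $\Pi$ project onto $\mathbb F^k\otimes\mathbb F^n$. Almost surely $\Pi V'$ is injective, and its polar part $V$ is Haar distributed. Moreover
\[
(V-V')^*(V-V')=2-2|\Pi V'|\le2(1-V'^*\Pi V'),
\]
and the right-hand side has expectation $2(1-n/n')I$. Insert this in the first inequality of \eqref{eq:telescope}.
\end{proof}

A Bell pair in the input produces almost exactly a factor $\eta$, so its two sites contribute almost nothing to $\mathcal D$. The next lemma collects this gain over a graph.

\begin{lemma}\label{lem:test}
For every $\Lambda$ there is a sequence $\zeta_n\to0$ such that, for all $r,\bs,\rho$ and every graph $\Gamma$ of admissible pairs with maximum degree at most $\Lambda$,
\[
\mathcal D(\rho)\le\Delta_nr-2\Delta_n\sum_{e\in\Gamma}\Tr(\rho\,\omega_e)+\zeta_n|\Gamma| .
\]
\end{lemma}

\begin{proof}
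Let $\zeta_n'=\E\|(\Phi^+\otimes\Phi^-)(\omega)-\eta\|_W$ and $\zeta_n=\zeta_n'+(8k^4+12\Lambda)/d$. We use induction on the number of edges, for all $r$ at once. For the empty graph, the claim is the definition of $\Delta_n$.

Take $f\in\Gamma$, and write $\mathcal P_f\rho=p\,\omega_f\otimes\rho_1+(1-p)\rho_0$ with $p=\Tr(\rho\,\omega_f)$. Lemma \ref{lem:two}(b), convexity and (W2) give
\[
\mathcal D(\rho)\le p\,\mathcal D(\rho_1)+(1-p)\,\mathcal D(\rho_0)+\zeta_n'+8k^4/d .
\]
Apply the induction hypothesis to $\rho_1$, which lives on $r-2$ sites, with the edges disjoint from $f$. Apply it to $\rho_0$ with $\Gamma\setminus\{f\}$. The loss of two sites yields the term $-2\Delta_np$.

An edge $e$ disjoint from $f$ has total weight $\Tr(\rho\,\omega_e)$ in the two branches. An edge $e$ adjacent to $f$ has weight
\[
\Tr\big[\rho(1-\omega_f)\omega_e(1-\omega_f)\big]\ge\Tr(\rho\,\omega_e)-3/d ,
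\]
by Lemma \ref{lem:bell}(a). There are at most $2\Lambda$ adjacent edges and $\Delta_n\le1$, which closes the induction.
\end{proof}

\begin{theorem}\label{thm:main}
For fixed $k\ge2$, $t\in(0,1]$ and $\mathbb F\in\{\mathbb R,\C\}$,
\[
\Delta_n=\sup_{r\ge1}\ \sup_{\bs}\ \sup_\rho\ \frac1r\,\E\dist\big(\Phi^\bs(\rho),K_\bs\big)\longrightarrow0\qquad(n\to\infty),
\]
where $\rho$ ranges over input states that do not depend on $V$. Moreover, for all $r,\bs,\rho$ and $u>0$,
\begin{equation}\label{eq:tail}
\Prob\big[\dist(\Phi^\bs(\rho),K_\bs)>(2\Delta_n+u)\,r\big]\le e^{-(kn-2)u^2/24}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\Delta_n\to\Delta>0$ along a subsequence. By Lemma \ref{lem:two}(c), we may round $n$ up to a multiple of a power of $2$ of order $\sqrt n$. Then every fixed power of $2$ eventually divides $n$.

For each $n$, choose $r,\bs,\rho$ with $\mathcal D(\rho)\ge(\Delta_n-o(1))r$. A marginal of a state in one of our polytopes lies in the corresponding smaller polytope. So (W2) gives $\mathcal D(\rho^{\otimes\ell})\ge\ell\,\mathcal D(\rho)$, where $\bs$ is repeated $\ell$ times. We may therefore assume that $N^2\log(r+1)=o(r)$.

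\emph{Averaging over the channel.} Let $V^\bs=\bigotimes_jV^{s_j}$ and $\psi=\E\,V^\bs\rho\,(V^\bs)^*$. This state is invariant. If $\phi$ purifies $\rho$, then $V^\bs\phi$ is a polynomial of degree $r$ in the entries of $V$ and $\bar V$. These vectors thus span a space of dimension at most $(r+1)^{2N^2}$. The Holevo quantity of an ensemble does not increase under partial trace, so
\[
S(\psi_B)\le\E\,S(\Phi^\bs(\rho))+2N^2\log(r+1).
\]
Since $I/k^r\in K_\bs$, (W3) and Jensen's inequality give
\[
r\log k-\E\,S(\Phi^\bs(\rho))\ge\frac2{\ln2}\,\frac{\mathcal D(\rho)^2}r .
\]
Hence $S(\psi_B)\le r(\log k-\Delta^2)$ for large $n$.

\emph{Locating Bell pairs in the input.} Let $c$ be the constant of Proposition \ref{prop:find} for $\epsilon=\Delta^2$, and take $\lambda=\min(1/2,c\Delta/2)$. The proposition supplies $m$, $\Lambda$ and a random graph $\Gamma$. Here $n_0=n/2^m\to\infty$.

Inadmissible edges contribute little. For such an edge, $\mathbb F=\C$ and the two signs agree. The conditional state of its two factors $\C^{n_0}$ then commutes with all $U\otimes U$, $U\in\mathcal U(n_0)$. It is a multiple of the identity on the symmetric subspace, so $\langle\omega_e\rangle\le2/n_0^2$. We delete these edges, losing $o(r)$.

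We can carry out the measurement of Proposition \ref{prop:find} directly on $\rho$. Draw $R$ and an independent copy $V'$ of $V$. Apply $V'^{\,s_j}$ at each $j\in R$ and measure the qubits. Let $\rho'$ be the state of the input sites outside $R$, given $R$, $V'$ and the outcome. It is independent of $V$, and $\E[\rho'\mid R]$ is the marginal of $\rho$ outside $R$. For an admissible pair we have
\[
(V'\otimes\bar V')^*\,\omega\,(V'\otimes\bar V')=\tfrac dN\,\omega\le\omega .
\]
Therefore $\E\sum_{e\in\Gamma}\Tr(\rho'\omega_e)\ge cr/2$ for large $n$.

\emph{Conclusion.} Replacing the outputs in $R$ by $I/k$ moves the output state by at most $|R|$. By convexity and Lemma \ref{lem:test},
\[
(\Delta_n-o(1))\,r\le\mathcal D(\rho)\le\lambda r+\E\,\mathcal D(\rho')\le\lambda r+\Delta_nr-\Delta_ncr+\Lambda\zeta_nr .
\]
Letting $n\to\infty$ gives $c\Delta\le\lambda\le c\Delta/2$, a contradiction. So $\Delta_n\to0$.

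For \eqref{eq:tail}, view $V$ as the first $d$ columns of a Haar orthogonal or unitary matrix. By \eqref{eq:telescope}, the distance divided by $r$ is a $1$-Lipschitz function of that matrix in the Hilbert--Schmidt norm. Its mean on each connected component of the group is at most $2\Delta_n$. On each component, a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-(N-2)u^2/24}$ \cite[Theorem 5.17]{Mec19}.
\end{proof}

\section{Optimal input states and capacities}\label{sec:opt}

Put $\kappa=2\log k-S(\eta)>0$. Let $p(\bs)$ be the largest number of disjoint admissible pairs. It equals $\lfloor r/2\rfloor$ for $\mathbb F=\mathbb R$. For $\mathbb F=\C$, it is the smaller of the number of plus signs and the number of minus signs.

By concavity, every state in $K_\bs$ has entropy at least $r\log k-p(\bs)\kappa$. So (W4) gives, for every $V$ and $\rho$,
\begin{equation}\label{eq:pointwise}
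S(\Phi^\bs(\rho))\ge r\log k-p(\bs)\kappa-r\,g\Big(\tfrac1r\dist\big(\Phi^\bs(\rho),K_\bs\big)\Big).
\end{equation}

\begin{corollary}\label{cor:entropy}
With the infimum taken over inputs that do not depend on $V$,
\[
\lim_{n\to\infty}\ \sup_{r,\bs}\ \frac1r\Big|\inf_\rho\E\,S(\Phi^\bs(\rho))-\big(r\log k-p(\bs)\kappa\big)\Big|=0 .
\]
Bell states on $p(\bs)$ disjoint admissible pairs, with a maximally mixed state on the other sites, attain the infimum up to a vanishing error per use.
\end{corollary}

\begin{proof}
Since $g$ is concave and nondecreasing, \eqref{eq:pointwise} gives the lower bound with error $g(\Delta_n)$ per use. For the stated input, each pair has mean output entropy $S(\eta)+o(1)$ by Lemma \ref{lem:two}(a). Each other site contributes at most $\log k$.
\end{proof}

For a constant or alternating sign pattern, the infimum is subadditive in the number of uses of $\Phi^+$ or $\Phi^+\otimes\Phi^-$. So the limit $r\to\infty$ exists, and we obtain the entropy formulas of the introduction.

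We turn to communication. Let $\mathcal N$ be $\Phi^+$ or $\Phi^+\otimes\Phi^-$, and fix $q\in(0,1)$. The isometry $V$ is drawn once, and the sender is not told its value. Call a rate \emph{achievable} if there are a set $\mathcal A$ of isometries of probability at least $q$, and codes of that rate for the tensor powers of $\mathcal N$, such that the average error tends to zero uniformly on $\mathcal A$. The codewords may be entangled across uses, but do not depend on $V$. Let $C_q(\mathcal N)$ be the supremum of the achievable rates. The following result holds whether or not the decoder may depend on $V$.

\begin{corollary}\label{cor:capacity}
Fix $k\ge2$, $t\in(0,1]$ and $q\in(0,1)$. As $n\to\infty$,
\[
C_q(\Phi^+)\to\begin{cases}\kappa/2&\text{if }\mathbb F=\mathbb R,\\0&\text{if }\mathbb F=\C,\end{cases}
\qquad\qquad C_q(\Phi^+\otimes\Phi^-)\to\kappa .
\]
\end{corollary}

\begin{proof}
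Consider a code for $\Phi^\bs$ with codewords $\rho_1,\dots,\rho_M$ and error at most $\epsilon$ on $\mathcal A$. For $V\in\mathcal A$, Fano's inequality and the Holevo bound give
\[
(1-\epsilon)\log M-1\le r\log k-\frac1M\sum_iS(\Phi^\bs(\rho_i)).
\]
Insert \eqref{eq:pointwise} and average over $V\in\mathcal A$. The right-hand side is then at most $p(\bs)\kappa+r\,g(\Delta_n/q)$. This proves the three upper bounds.

For the lower bounds, take $\ell$ uses of $\Phi^+$ and $\ell$ uses of $\Phi^-$. Encode a uniformly random permutation $\alpha\in\mathcal S_\ell$ by placing a Bell state between the $i$-th use in the first group and the $\alpha(i)$-th use in the second. Let $\eta_\alpha$ be the corresponding product of copies of $\eta$.

Choose a self-adjoint basis $\sigma_0=I,\sigma_1,\dots,\sigma_{k^2-1}$ with $\tr(\sigma_a\sigma_b)=\delta_{ab}$. Then $\eta=k^{-2}(I+t\sum_{a\ge1}\sigma_a\otimes\bar\sigma_a)$. Expanding in this basis gives
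\[
\Tr(\eta_\alpha\eta_{\alpha'})\le k^{-2\ell}\,k^{2\#(\alpha^{-1}\alpha')},
\]
where $\#$ counts cycles. The mean of $k^{2\#\alpha}$ is $\binom{\ell+k^2-1}{\ell}\le(\ell+1)^{k^2}$. Since $S(\sigma)\ge-\log\Tr\sigma^2$, the ensemble $(\eta_\alpha)$ has Holevo quantity at least $\ell\kappa-k^2\log(\ell+1)$.

Fix $\ell$. By Lemma \ref{lem:two}(a) and continuity, the actual outputs satisfy this bound up to $o(1)$, on a set $\mathcal A$ whose probability tends to one. The coding theorem for compound classical-quantum channels \cite{BB09} achieves every rate below the infimum of this Holevo quantity over $\mathcal A$, with a decoder that does not depend on $V$. Now let $\ell\to\infty$. In the real case $\Phi^+=\Phi^-$, and the block consists of $2\ell$ uses of one channel.
\end{proof}

\section{Discussion}\label{sec:disc}

For inputs independent of the channel, we have shown that the limits in the dimension and in the number of uses can be exchanged. The picture proposed in \cite{FN18} is correct for these inputs. Entanglement does not change the entropy rate of a complex channel, and for a real channel all of the gain comes from Bell pairs. In particular, a complex channel and its conjugate each have vanishing capacity for an uninformed sender, while together they have capacity tending to $\kappa$. For $t=1$ this is $2\log k$, the largest value that the outputs allow.

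The case $t=1$ also has a formulation without randomness. Suppose that a state on $(\C^k\otimes\C^n)^{\otimes r}$ commutes with $U^{\otimes r}$ for all $U\in\mathcal U(kn)$. Then its marginal on $(\C^k)^{\otimes r}$ has entropy at least $r(\log k-o(1))$ as $n\to\infty$, uniformly in $r$ and in the state. Products of Bell pairs show that this fails for the orthogonal group.

The independence assumption can be relaxed a little. By \eqref{eq:tail} and a union bound, the entropy estimate holds with probability tending to one if the input is chosen, after seeing $V$, from a fixed list of $e^{o(n)}$ states. For complex channels this size cannot be improved in order. A list of $e^{O(n)}$ states contains a good approximation of the best input for one use, whose output entropy stays below $\log k$ \cite{BCN16}.

For inputs that depend freely on $V$, the averaged state in the proof of Theorem \ref{thm:main} need not be invariant. The regularized conjecture of \cite{FN18} remains open for such inputs. Our argument also gives no useful rate for $\Delta_n\to0$, and it would be interesting to know whether $\Delta_n$ decays like a power of $n$.

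\end{document}
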